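# Optimal Rates of Fast Convergence in Population Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Arieli and Young showed that better-reply learning under environmental interference approaches Nash equilibrium in weakly acyclic population games, in a time that is bounded in the population size $N$. We determine the rate. In every nondegenerate weakly acyclic population game with a smooth revision protocol, the time needed to bring the average distance from equilibrium below $\epsilon$ is of order $1/\epsilon$, which is optimal. In almost every weakly acyclic normal form game, the expected distance from equilibrium integrated over all time is bounded uniformly in $N$. In these games an exact pure equilibrium is reached in time $O(\log N)$ with high probability, unless play starts very near a mixed equilibrium. For population games derived from generic normal form games, weak acyclicity of the population game is also necessary for fast convergence.

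## 1 Overview

Large populations can take a very long time to find an equilibrium. For uncoupled rules, the worst-case time is exponential in the number of players (Hart and Mansour [11, 2010]). Positive results therefore need some structure in the payoffs, as in Kreindler and Young [13, 2013] and Ellison, Fudenberg and Imhof [7, 2016]. We ask two questions about better-reply learning in a random environment. What is its rate of convergence? Which structure does it need?

The starting point is the theorem of Arieli and Young [1, 2011]. They let a random environment interfere with the flow of information between strategies. If the game is weakly acyclic and the environment moves in sufficiently small steps, the time needed to come within $\epsilon$ of equilibrium is bounded for all large $N$. The theorem gives no rate.

The published version [2, 2016] is the strongest earlier result that we know of. It shows that convergence can be exponentially slow without aggregate shocks. With such shocks, and for generic weakly acyclic normal form games, it bounds the convergence time for large $N$ by a polynomial in $1/\epsilon$ whose degree depends on the game.

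We improve these results in three ways.

1. The degree is one, and this is optimal. This holds also for nonlinear payoffs, for interaction within a population, and when play settles at a mixed equilibrium. The steps of the environment need not be small.
2. In generic weakly acyclic normal form games the bound holds for every $N\ge1$. In fact the expected total distance from equilibrium over the infinite horizon is bounded uniformly in $N$. We also obtain the optimal $O(\log N)$ time to reach an exact equilibrium.
3. If a population game derived from a generic normal form game is not weakly acyclic, fast convergence fails.

The difficulty lies near mixed equilibria. The method of [1] and [2] waits for the environment to steer play along a prescribed path. Near a mixed equilibrium that path is long, so it is unlikely to be followed. We study instead what a typical environment does there.

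Benaïm and Strickler [5, 2019] analyse randomly switched smooth vector fields near a common zero, under assumptions on the sign of the growth rates of the linearized system. We borrow their use of linearization and of negative powers of the distance. Our vector fields are not differentiable at the zero, and no sign is given in advance. Theorem 1 does without the sign, by means of an analytic family of operators of the kind used by Le Page [15, 1982]. Theorem 2 proves that the growth rate is positive, by an $L^2$ argument in the tradition of Furstenberg [9, 1963]. The idea that conservation of volume prevents mixed equilibria from attracting goes back to Eshel and Akin [8, 1983].

## 2 Learning Dynamics in Population Games

There are $m$ populations of $N$ agents each. Population $p$ has a finite strategy set $S^p$. The state space is $X=\prod_p\Delta(S^p)$, and $\chi^N$ is the set of states whose coordinates are multiples of $1/N$. The payoffs $F^p_i:X\to\mathbb R$ are Lipschitz. Let $E$ be the set of Nash equilibria, and let $d(x)$ be the Euclidean distance from $x$ to $E$.

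A strategy is *used* at $x$ if it has positive mass. A population *mixes* if it uses at least two strategies. A state is *mixed* if some population mixes, and *pure* otherwise.

A *link* $\ell=(p,i,j)$ is an ordered pair of distinct strategies of population $p$. Let $b_\ell$ be the vector with $-1$ in coordinate $(p,i)$, $+1$ in coordinate $(p,j)$, and $0$ elsewhere. Write
$$x_\ell=x^p_i,\qquad g_\ell(x)=F^p_j(x)-F^p_i(x).$$

**Definition 1.** A *revision protocol* assigns to each link a Lipschitz function $\rho_\ell:\mathbb R^2\to\mathbb R_+$, with $\rho_\ell(\pi,\pi')>0$ if and only if $\pi'>\pi$. It is *responsive* if $\rho_\ell(\pi,\pi')\ge\sigma[\pi'-\pi]_+$ for some $\sigma>0$. It is *smooth* if it is responsive and, for every $\pi_0$, the ratio $\rho_\ell(\pi,\pi')/(\pi'-\pi)$ has a limit as $(\pi,\pi')\to(\pi_0,\pi_0)$ with $\pi'>\pi$.

The Smith protocol $[\pi'-\pi]_+$ is smooth. For a payoff vector $F$ we abbreviate $\rho_\ell(F^p_i,F^p_j)$ to $\rho_\ell(F)$, and we put $f_\ell(x)=x_\ell\,\rho_\ell(F(x))$.

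An exogenous Markov process $\alpha(t)$, specified in Section 5, gives each link an accessibility $\alpha_\ell(t)\in[0,1]$. The learning process $X^N$ jumps from $x$ to $x+b_\ell/N$ at rate $N\alpha_\ell(t)f_\ell(x)$. Its large-population counterpart $Z$ solves
$$\dot Z=\sum_\ell\alpha_\ell(t)f_\ell(Z)\,b_\ell. \tag{1}$$

The letters $C,c$ denote positive constants that may change from line to line. They may depend on the game, the protocol, the environment and parameters already fixed. Unless we say otherwise, they do not depend on $N$, $\epsilon$ or the initial condition.

The functions $f_\ell$ are Lipschitz and vanish on $E$, so $f_\ell\le Cd$. Hence
$$e^{-Ct}d(Z(0))\le d(Z(t))\le e^{Ct}d(Z(0)). \tag{2}$$
The same holds for the distance to any nonempty subset of $E$.

We use the following form of the approximation theorem of Kurtz [14, 1970] and Benaïm and Weibull [6, 2003]. All lemmas are proved in the Appendix.

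**Lemma 1.** For every $T$ there is $C_T$ such that, if $X^N(0)=Z(0)=x$, then
$$\mathbb E\sup_{t\le T}|X^N(t)-Z(t)|^2\le C_T\,d(x)/N.$$

## 3 Weakly Acyclic Games

A *better-reply path* is a solution of
$$\dot z=\sum_\ell\kappa_\ell(t)\,z_\ell\,[g_\ell(z)]_+\,b_\ell \tag{3}$$
with bounded measurable $\kappa_\ell\ge0$. Every realization of $Z$ is such a path. The *$\epsilon$-basin* of $e\in E$ is the set of states from which all better-reply paths stay at distance less than $\epsilon$ from $e$.

**Definition 2** (Arieli and Young [1, 2011])**.** A population game is *weakly acyclic* if, for every $\epsilon>0$ and $y\notin E$, some better-reply path leads from $y$ to the interior of the $\epsilon$-basin of an equilibrium. It is *ingroup neutral* if, for each $p$, the payoffs $F^p$ do not depend on $x^p$.

A *strict* equilibrium is a pure equilibrium with unique best replies. It lies in the interior of each of its basins, because near it the mass on the strategies it does not use cannot increase.

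A normal form game $G$ defines an ingroup neutral population game by multilinear extension. As usual, $G$ is called weakly acyclic if from every pure profile a sequence of strict unilateral improvements leads to a pure equilibrium.

Call a link *internal* at $e$ if both of its strategies are used at $e$. Let $H=H_e$ be the span of the vectors $b_\ell$ over internal links. This is the tangent space of the smallest face of $X$ containing $e$.

**Definition 3.** A population game is *nondegenerate* if $F$ is $C^1$ and every $e\in E$ satisfies the following conditions.

- (N1) No unused strategy earns the same payoff as a used strategy of its population.
- (N2) If $v\in H$ and $Dg_\ell(e)v=0$ for every internal $\ell$, then $v=0$.
- (N3) If population $q$ mixes and $k$ is a link of another population, then $Dg_\ell(e)b_k\ne0$ for some internal link $\ell$ of $q$.

Conditions (N1) and (N2) express regularity in the sense of Harsanyi [10, 1973]. They imply that $E$ is finite and that pure equilibria are strict. Condition (N3) is vacuous for a single population. In an ingroup neutral game, (N2) forces at least two populations to mix at each mixed equilibrium.

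Part (i) of the next proposition is a standard transversality argument. Part (ii) is essentially due to Arieli and Young [1, 2011], [2, 2016]. We prove it under our own genericity conditions.

**Proposition 1.**

(i) Let $F$ be $C^2$. For almost every normal form game $G$, adding the payoffs of $G$ to $F$ gives a nondegenerate game.

(ii) For almost every weakly acyclic $G$, the derived population game is weakly acyclic. Moreover, for every $N$, an equilibrium can be reached from each state of $\chi^N$ by switching agents one at a time to strictly better strategies.

*Proof.* (i) Call $x$ *balanced* if $g_\ell(x)=0$ for all links internal at $x$. Fix an open face of $X$, of dimension $D$. On this face, balance consists of $D$ equations that are affine in $G$ and have linearly independent linear parts. The balanced pairs $(x,G)$ therefore form a $C^1$ manifold with the dimension of the space of games. The critical points of its projection to $G$ are the pairs at which (N2) fails. By Sard's theorem their image is null.

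A failure of (N1) imposes a further equation $g_\ell(x)=0$, where $\ell$ leads from a used to an unused strategy. A failure of (N3) imposes a further equation $Dg_\ell(x)b_k=0$. In each case the linear part in $G$ is independent of those of the balance equations. In the second case this is because $b_k$, for a link $k$ of population $p$, is not a multiple of $x^p$. The solutions form a manifold of lower dimension, whose projection is null. So for almost every $G$, conditions (N1)–(N3) hold at every balanced state.

(ii) Take such a $G$, with $F=0$. A *move* takes $x$ to $x+sb_\ell$, where $g_\ell(x)>0$ and $0<s\le x_\ell$. It is *full* if $s=x_\ell$. Let $\mathcal R$ be a nonempty set of states closed under full moves, and let $y\in\mathcal R$ use the fewest strategies. We claim that $y$ is pure or an equilibrium.

Every mixing population uses only best replies at $y$, since otherwise one or two full moves would reduce the number of used strategies. Thus $y$ is balanced. Suppose that $y$ is mixed and is not an equilibrium. Then a non-mixing population has a full move, to some state $y+b_k$. This state is also minimal, hence balanced. By multilinearity $Dg_\ell(y)b_k=0$ for every internal $\ell$, contrary to (N3). This proves the claim.

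Full moves preserve $\chi^N$ and can be made one agent at a time. From a pure state they can reach a pure equilibrium, because $G$ is weakly acyclic. The assertion about $\chi^N$ follows.

Now let $x\notin E$, and let $\mathcal R$ consist of the states reachable from $x$ by moves. Suppose that a minimal $y\in\mathcal R$ is mixed. It is then an equilibrium, so it was reached by a last move from some state $y-sb_k$. A population other than that of $k$ mixes at $y$. By (N3), that population has an internal link $\ell$ with $g_\ell(y-sb_k)>0$. Inserting a small move along $\ell$ before the last move shows that $y+tb_\ell\in\mathcal R$ for all small $t>0$. These states are minimal and mixed, hence equilibria. This contradicts the finiteness of $E$.

So $\mathcal R$ contains a pure state, and therefore a strict equilibrium $e$. A move that is not full is a better-reply path. Slightly reducing the fraction of the source mass shifted in each move preserves the strict payoff inequalities. Hence better-reply paths from $x$ come arbitrarily close to $e$. $\square$

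## 4 Fast Convergence

We use two measures of speed. Throughout, the precision satisfies $0<\epsilon\le1/2$ unless another range is stated.

**Definition 4.** The *window* $L(\epsilon)$ is the infimum of those $L$ such that, for all sufficiently large $N$, all initial conditions and all $t\ge0$,
$$\mathbb P\Big(\frac1L\int_t^{t+L}\mathbf 1\{d(X^N(s))<\epsilon\}\,ds>1-\epsilon\Big)>1-\epsilon. \tag{4}$$
The *convergence time* $\mathcal T(\epsilon)$ is defined in the same way, with (4) replaced by
$$\mathbb E\,\frac1L\int_t^{t+L}d(X^N(s))\,ds\le\epsilon. \tag{5}$$

*Fast convergence with precision $\epsilon$*, as defined in [1], means that $L(\epsilon)<\infty$. Criterion (5) follows [2], where deviation from equilibrium is measured in payoffs. A population's average gain from switching to a best reply is at most $Cd$, so our upper bounds apply to that measure too. By the Markov property it suffices to check (4) and (5) at $t=0$.

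The following lower bounds hold whatever the environment.

**Proposition 2.** If $E\ne X$, then for all small $\epsilon$,
$$\mathcal T(\epsilon)\ge c/\epsilon,\qquad L(\epsilon)\ge c\,\epsilon^{-1}\log(1/\epsilon).$$

*Proof.* Start from states with $d\ge\delta$, for a fixed $\delta>0$. By (2), $d(Z(t))\ge\delta e^{-Ct}$. By Lemma 1, criterion (5) for all large $N$ requires $\epsilon L\ge c\min(L,1)$. This gives the first bound.

Let $t_\epsilon=C^{-1}\log(\delta/2\epsilon)$. With probability tending to one, $d(X^N)\ge\epsilon$ throughout $[0,t_\epsilon]$. So (4) requires $\epsilon L>\min(L,t_\epsilon)$, which gives the second bound. $\square$

## 5 Environmental Interference

**Definition 5.** An *environment* is an irreducible continuous-time Markov chain $\alpha(t)$ on a finite set $A$ of accessibility vectors, with two properties. First, $0\in A$. Second, for each link $\ell$ there is a state $\alpha^\ell\in A$ whose only nonzero coordinate is $\ell$, and the transitions $0\to\alpha^\ell$ and $\alpha^\ell\to0$ have positive rates.

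The Poisson random walk of [1], on the grid of multiples of its step $1/\sqrt a$, is an environment for every $a\ge1$. So is a collection of links that switch on and off independently.

**Theorem 1.** Let $\Gamma$ be a weakly acyclic population game, and fix any environment.

(i) For every revision protocol, $X^N$ exhibits fast convergence with every precision.

(ii) If $\Gamma$ is nondegenerate and the protocol is smooth, then
$$\mathcal T(\epsilon)\le C/\epsilon,\qquad L(\epsilon)\le C_\theta\,\epsilon^{-1-\theta}\quad\text{for every }\theta>0.$$

For a process $Y$ in $X$, let
$$\tau_\epsilon(Y)=\int_0^\infty\mathbf 1\{d(Y(t))\ge\epsilon\}\,dt.$$
Let $\mu(x)$ be the distance from $x$ to the set of mixed equilibria. If there are none, put $\mu\equiv\operatorname{diam}X$. In either case $d\le\mu$.

**Theorem 2.** Let $\Gamma$ be nondegenerate and ingroup neutral. Fix a responsive protocol and any environment.

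If $\Gamma$ is weakly acyclic, there are $K,C,c,\theta>0$ such that the following hold for all $N\ge K$ and all initial conditions.

(i) $\displaystyle\mathbb E\int_0^\infty d(X^N(t))\,dt\le C$. In particular $\mathcal T(\epsilon)\le C/\epsilon$.

(ii) If $K/N\le\epsilon\le1$, then $\mathbb P(\tau_\epsilon(X^N)>t)\le C\epsilon^{-2}e^{-ct}$ for all $t\ge0$. In particular $L(\epsilon)=O(\epsilon^{-1}\log(1/\epsilon))$.

(iii) If $X^N(0)=x$ and $\mu(x)>0$, then $X^N$ is absorbed at a strict equilibrium by time $C\log N$ with probability at least $1-C(N\mu(x))^{-\theta}$.

If $\Gamma$ is not weakly acyclic, there are $C,\theta>0$ and a state $y$ with the following property.

(iv) Whenever $X^N(0)\to y$, for all $L,\epsilon>0$,
$$\limsup_{N\to\infty}\ \mathbb E\,\frac1L\int_0^L\mathbf 1\{d(X^N(t))<\epsilon\}\,dt\le C\epsilon^\theta.$$
In particular $L(\epsilon)=\mathcal T(\epsilon)=\infty$ for all small $\epsilon$.

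**Corollary 1.** For almost every weakly acyclic normal form game, every responsive protocol and every environment, conclusions (i)–(iii) of Theorem 2 hold, and (i) holds for all $N\ge1$.

**Remark 1.** By Proposition 2, both bounds on $\mathcal T(\epsilon)$ and the bound on $L(\epsilon)$ in Theorem 2 have the optimal order. The order $\log N$ is also optimal. Each agent revises at a bounded rate, so in any group of $cN$ agents, with high probability some have not moved by a small multiple of $\log N$.

**Remark 2.** Nondegeneracy cannot simply be dropped from Theorem 1(ii). Take one population with $F_1=x_2^k$ and $F_2=0$, where $k\ge2$, and use the Smith protocol. The game is weakly acyclic. Starting from $Z_2(0)=1$ we have $Z_2(t)\ge(1+kt)^{-1/k}$, so $\mathcal T(\epsilon)\ge c\epsilon^{-k}$ for small $\epsilon$.

**Remark 3.** Interference can destroy convergence. The proof of Theorem 2 shows that a game in its class is not weakly acyclic unless it has a strict equilibrium. So (iv) applies to Matching Pennies, where the Smith dynamic without interference converges (Hofbauer and Sandholm [12, 2009]).

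**Remark 4.** Our constants come from compactness arguments. Unlike those in [2], they are not explicit in the parameters of the game.

## 6 Informal Sketch of the Proof

Away from equilibrium we argue as Arieli and Young do. With probability bounded below, the environment steers the process into a basin, so it makes few excursions far from $E$.

Near an equilibrium the motion looks alike at all scales. There we construct a bounded function whose expected increment is at least $c\,d^\theta$. This bounds the expected integral of $d^\theta$, whether the equilibrium attracts, repels or does neither.

In an ingroup neutral game the local motion also preserves volume, and each internal link acts as a shear. No density is nearly invariant under all of these shears. Densities therefore spread at an exponential rate, which forces the process away from every mixed equilibrium.

The first lemma is the steering argument of [1], adapted to our environments.

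**Lemma 2.** Suppose that a better-reply path leads from $y$ into a relatively open set $O\subset X$. Then $y$ has a neighbourhood such that, for each sufficiently large $T$, the probability $\mathbb P(Z(T)\in O)$ is bounded away from zero over all $Z(0)$ in that neighbourhood and all $\alpha(0)$.

For the remaining lemmas the game is nondegenerate and the protocol is responsive. Fix $e\in E$, put $h_\ell=Dg_\ell(e)$, and let $\mathcal C$ be the cone generated by $X-e$. The words used, unused and internal now refer to $e$.

For $u\in\mathcal C$, let $w(u)\ge0$ be the vector of unused coordinates, with total mass $|w(u)|_1$. There is a unique $v(u)\in H$ such that $h_\ell(v(u))=h_\ell(u)$ for all internal $\ell$. Indeed, the space of payoff differences among used strategies has dimension $\dim H$, so (N2) gives a bijection from $H$ onto it. The pair $(v,w)$ is a linear coordinate system on $\mathcal C$, in which $v$ ranges freely over $H$. In particular $|u|$ is comparable to $|v|+|w|_1$.

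Define the local rates
$$r_\ell(u)=\begin{cases}e_\ell\,\rho_\ell(F(e)+DF(e)u)&\text{if $\ell$ is internal},\\ u_\ell\,\rho_\ell(F(e))&\text{if $\ell$ starts at an unused strategy},\\ 0&\text{otherwise}.\end{cases}$$
For a smooth protocol we replace the first line by $e_\ell\sigma_\ell[h_\ell(u)]_+$, where $\sigma_\ell$ is the limit in Definition 1. The rates are then positively homogeneous. In either case they are Lipschitz, $f_\ell(e+u)=r_\ell(u)+o(|u|)$, and
$$c[h_\ell(v(u))]_+\le r_\ell(u)\le C[h_\ell(v(u))]_+\qquad\text{for internal }\ell. \tag{6}$$

The *local process* solves $\dot U=\sum_\ell\alpha_\ell(t)r_\ell(U)b_\ell$ with $U(0)=u$. Write $V=v(U)$ and $W=w(U)$. For $u\ne0$ and $Z(0)=e+u$, Grönwall's inequality gives
$$\Big|\log\frac{|U(t)|}{|u|}\Big|\le Ct,\qquad |Z(T)-e-U(T)|=o(|u|)\quad(u\to0), \tag{7}$$
for each fixed $T$, uniformly over paths of the environment.

Given the environment, $W$ does not depend on $V$, and $|W|_1$ is nonincreasing. With probability at least $c$, the environment does the following within one unit of time. It goes to $0$, and then it spends time at least $c$ at $\alpha^k$ for each link $k$ from an unused to a used strategy, returning to $0$ in between. This removes a fixed fraction of the unused mass. Hence, for $T\ge1$ and $\theta>0$,
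$$\mathbb E|W(T)|_1^\theta\le(1-c_\theta)\,|W(0)|_1^\theta. \tag{8}$$

Random holding times produce a density, as in Bakhtin and Hurth [3, 2012] and Benaïm, Le Borgne, Malrieu and Zitt [4, 2015]. We need a version that is uniform in the scale and does not require differentiable rates.

**Lemma 3.** Suppose that $H\ne\{0\}$. There are a finite open cover $(O_a)$ of the unit sphere $\Sigma$ of $H$, uniform distributions $\nu_a$ on balls in $H\setminus\{0\}$, and a time $T_0\ge1$, such that for each $T\ge T_0$ the following holds with some $c>0$. Let $v(u)=\lambda y$ with $\lambda>0$ and $y\in O_a$. Suppose that $\alpha(0)=0$ or $w(u)=0$. Then
$$\mathbb P\big(\alpha(T)=0,\ W(T)=w(u),\ V(T)/\lambda\in\cdot\,\big)\ge c\,\nu_a(\cdot).$$

The next two lemmas carry the main argument.

**Lemma 4.** Let the protocol be smooth, let $H\ne\{0\}$, and let $T\ge T_0$. For every sufficiently small $\theta>0$ there is a continuous function $\Psi:A\times H\to\mathbb R$, positively homogeneous of degree $\theta$ in its second argument, such that from every initial condition $(\alpha,v)\in A\times H$,
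$$\mathbb E\,\Psi(\alpha(T),U(T))-\Psi(\alpha,v)=|v|^\theta.$$

**Lemma 5.** Let the game be ingroup neutral. There are $T,r_0,c>0$ and $\theta\in(0,1)$ such that, whenever $Z(0)=x$ and $0<\mu(x)\le r_0$,
$$\mathbb E\,\mu(Z(T))^{-\theta}\le(1-c)\,\mu(x)^{-\theta}.$$

## 7 Proof of the Main Theorems

### Proof of Theorem 1

(i) Apply weak acyclicity and Lemma 2 at each point of the compact set $\{d\ge\epsilon\}$. We obtain $T$ and $c$, depending on $\epsilon$, such that from any point of this set, with probability at least $c$, we have $d(Z(t))<\epsilon$ for all $t\ge T$. By the strong Markov property, $\mathbb E\tau_\epsilon(Z)\le T/c$ from every initial condition.

Now let $M>0$ be any bound on $\mathbb E\tau_{\epsilon/2}(Z)$ that holds for all initial conditions. Markov's inequality and the strong Markov property give $\mathbb P(\tau_{\epsilon/2}(Z)\ge2jM)\le2^{-j}$. Choose the least $j$ with $2^{-j}\le\epsilon/2$, and let $L=2jM/\epsilon$. By Lemma 1, for large $N$ we have $|X^N-Z|<\epsilon/2$ throughout $[0,L]$ with probability greater than $1-\epsilon/2$. So (4) holds, and
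$$L(\epsilon)\le CM\epsilon^{-1}\log(1/\epsilon)<\infty. \tag{9}$$

(ii) Choose $T\ge1$ large and $\theta$ small, so that Lemma 4 applies at every mixed equilibrium. At pure equilibria put $\Psi=0$.

Fix $e\in E$ and $u\in\mathcal C$, with coordinates $(v,w)$. Let $U^0$ be the local process started at $v\in H$, driven by the same environment as $U$. By Grönwall's inequality, $|V(T)-U^0(T)|\le C|w|_1$. It follows that
$$|\Psi(\alpha(T),V(T))-\Psi(\alpha(T),U^0(T))|\le\tfrac12|v|^\theta+C|w|_1^\theta.$$
Indeed, if $|w|_1/|v|$ is small enough, homogeneity and uniform continuity on bounded sets bound the difference by the first term. Otherwise both values of $\Psi$ are $O(|w|_1^\theta)$.

Put $\Phi_e(\alpha,u)=\Psi(\alpha,v)-M|w|_1^\theta$. By Lemma 4 and (8), for a sufficiently large constant $M$,
$$\mathbb E\,\Phi_e(\alpha(T),U(T))-\Phi_e(\alpha,u)\ge c|u|^\theta.$$
The function $\Phi_e$ is continuous and homogeneous of degree $\theta$. By (7), replacing $U(T)$ with $Z(T)-e$ changes the left side by $o(|u|^\theta)$.

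Define $\Phi(\alpha,x)=\Phi_e(\alpha,x-e)$, where $e$ is an equilibrium nearest to $x$. This function is bounded. Hence, for some $r>0$ and all initial conditions,
$$\mathbb E\,\Phi(\alpha(T),Z(T))-\Phi(\alpha,x)\ge c\,d(x)^\theta-C\,\mathbf 1\{d(x)\ge r\}.$$
Summing along the times $jT$ gives
$$\sum_{j\ge0}\mathbb E\,d(Z(jT))^\theta\le C+C\,\mathbb E\,\#\{j:d(Z(jT))\ge r\}.$$
By (2), each index counted on the right contributes $T$ to $\tau_{r'}(Z)$, where $r'=re^{-CT}$. The right side is therefore bounded, by the proof of (i). Using (2) again,
$$\mathbb E\int_0^\infty d(Z(t))^\theta\,dt\le C_\theta. \tag{10}$$
This holds for all small $\theta>0$, and hence for all $\theta>0$, since $d$ is bounded.

With $\theta=1$, inequality (10) and Lemma 1 give $\mathcal T(\epsilon)\le C/\epsilon$. Inequality (10) also gives $\mathbb E\tau_{\epsilon/2}(Z)\le C_\theta\epsilon^{-\theta/2}$ for every $\theta>0$. Substituting this in (9) gives the bound on $L(\epsilon)$. $\square$

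### Proof of Theorem 2

Let $T,r_0,\theta$ be as in Lemma 5.

*Step 1: proof of (iv).* If $\Gamma$ is not weakly acyclic, there are $y\notin E$ and $\delta>0$ such that no better-reply path from $y$ enters the interior of a $\delta$-basin. So $Z$, started at $y$, stays a fixed distance from all strict equilibria.

By Lemma 5 and (2), from every $x$ with $\mu(x)>0$,
$$\mathbb E\,\mu(Z(T))^{-\theta}\le(1-c)\mu(x)^{-\theta}+C.$$
Iterating, and using (2) between multiples of $T$, we get $\sup_t\mathbb E\,d(Z(t))^{-\theta}<\infty$ for the process started at $y$. Thus $\mathbb P(d(Z(t))<2\epsilon)\le C\epsilon^\theta$ for all $t$. Lemma 1 and continuous dependence on the initial state give (iv).

From now on $\Gamma$ is weakly acyclic and $N$ is large.

*Step 2: strict equilibria.* For each strict equilibrium $e$ take the set $\{x:|w(x-e)|_1\le r\}$. Choose $r>0$ so small that the strategies of $e$ are the unique best replies throughout this set. Let $O$ be the union of these sets.

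In such a set the unused mass of $X^N$ cannot increase. On the event described before (8), each agent on an unused strategy adopts the strategy of $e$ with probability at least $c$. Hence, starting in this set,
$$\mathbb E\,|w(X^N(t)-e)|_1\le Ce^{-ct}. \tag{11}$$

Suppose that a state outside $E$ belonged to the $r_0$-basin of a mixed equilibrium. Starting there, Lemma 5 would give $\mathbb E\,\mu(Z(jT))^{-\theta}\to0$, which is impossible. So these basins have empty interior. Weak acyclicity therefore provides better-reply paths from each $y\notin E$ that end arbitrarily close to a strict equilibrium.

The compact set $\{\mu\ge r_0\}\setminus\operatorname{int}O$ contains no equilibrium. By Lemmas 2 and 1 there is $T'\ge T$ such that
$$\mathbb P(X^N(T')\in O)\ge c\qquad\text{whenever }\mu(X^N(0))\ge r_0. \tag{12}$$

*Step 3: a supermartingale.* Sample the process at times $t_0=0<t_1<\cdots$. The gap $t_{j+1}-t_j$ is $T$ if $\mu(X^N(t_j))<r_0$, and $T'$ otherwise. Put $R(x)=\max\{\mu(x),1/N\}^{-\theta}$.

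Let $X^N(0)=Z(0)=x$ with $\mu(x)\ge K_0/N$, where $K_0\ge1$, and let $0<\eta<1$. By Lemma 1, (2) and $d\le\mu$, the event
$$|X^N(t_1)-Z(t_1)|>\eta\,\mu(Z(t_1))$$
has probability at most $C/(\eta^2N\mu(x))$. On this event we use $R\le N^\theta$. Since $\theta<1$,
$$\mathbb E\,R(X^N(t_1))\le(1-\eta)^{-\theta}\,\mathbb E\,\mu(Z(t_1))^{-\theta}+C\eta^{-2}K_0^{\theta-1}\mu(x)^{-\theta}.$$
Fix $\eta$ small and then $K_0$ large. If $\mu(x)<r_0$, the right side is at most $(1-c)R(x)$, by Lemma 5. If $\mu(x)\ge r_0$, it is at most $C$, by (2).

Let $J=(R+M)\mathbf 1_{X\setminus O}$, where $M$ is a large constant. We claim that
$$\mathbb E\,J(X^N(t_1))\le(1-c)J(x)\qquad\text{if }x\notin O\text{ and }\mu(x)\ge K_0/N.$$
For $\mu(x)\ge r_0$, inequality (12) bounds the left side by $C+(1-c)M$, which suffices when $M$ is large. For $\mu(x)<r_0$, the left side is at most $(1-c)R(x)+M$, and $R(x)\ge r_0^{-\theta}$. This proves the claim, with a smaller $c$.

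Given $\lambda\ge K_0/N$, let $\zeta$ be the first sampling time at which $X^N\in O$ or $\mu(X^N)<\lambda$. The sequence $(1-c)^{-j}J(X^N(t_j))$, stopped at $\zeta$, is a supermartingale. Its initial value is at most $C\mu(x)^{-\theta}$. Before $\zeta$ we have $J\ge M$, so $\mathbb P(\zeta>t_j)\le C\mu(x)^{-\theta}(1-c)^j$. If $X^N(\zeta)\notin O$, then $J(X^N(\zeta))\ge\lambda^{-\theta}$. Since $t_j\le jT'$, it follows that for all small $c_1>0$,
$$\mathbb E\,e^{c_1\zeta}\le C\mu(x)^{-\theta},\qquad \mathbb E\big[e^{c_1\zeta};\,X^N(\zeta)\notin O\big]\le C\big(\lambda/\mu(x)\big)^\theta. \tag{13}$$

*Step 4: proof of (iii).* Take $\lambda=K_0/N$. By (13), the process enters $O$ by time $c_1^{-1}\log N$, except with probability $C(N\mu(x))^{-\theta}$. By (11), after a further time $C\log N$ the expected number of agents on unused strategies is at most $1/N$. As $1/N\le C(N\mu(x))^{-\theta}$, this proves (iii).

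*Step 5: proof of (ii).* Take $\lambda=\kappa\epsilon$, with $\kappa\in(0,1)$ so small that the second bound in (13) is at most $1/2$ whenever $\mu(x)\ge\epsilon$. This choice of $\lambda$ is allowed when $\epsilon\ge K/N$, provided that $K\ge K_0/\kappa$.

Define successive *rounds* as follows. A round begins at the first time, after the previous round has ended, at which $d(X^N)\ge\epsilon$. It lasts for the time $\zeta$ of the process restarted there. A round that ends in $O$ is the last one. Let $\zeta'$ be the time spent in $\{d\ge\epsilon\}$ after such a round.

In $O$ we have $d\le2|w|_1$, and $|w|_1$ is nonincreasing. So (11) gives $\mathbb P(\zeta'>t)\le C\epsilon^{-1}e^{-ct}$, conditionally on the past. Thus $\mathbb E\,e^{c_1\zeta'}\le C/\epsilon$ for small $c_1$.

The time $\tau_\epsilon(X^N)$ is at most the total length of the rounds plus $\zeta'$. Sum over the number $j$ of rounds that end outside $O$, which is almost surely finite. The strong Markov property and (13) give
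$$\mathbb E\,e^{c_1\tau_\epsilon(X^N)}\le\sum_{j\ge0}2^{-j}\,\big(1+C\epsilon^{-\theta-1}\big)\le C\epsilon^{-2}.$$
This proves the tail bound in (ii). Taking $t$ to be a large multiple of $\log(1/\epsilon)$ and $L=2t/\epsilon$ gives (4). By Jensen's inequality we also have
$$\mathbb E\,\tau_\epsilon(X^N)\le C\big(1+\log(1/\epsilon)\big)\qquad(K/N\le\epsilon\le1). \tag{14}$$

*Step 6: proof of (i).* Fix $K>2$ for which (14) holds. Let $N$ be large compared with $K$, and put $\delta=K/N$. The contribution of the states with $d\ge\delta$ is
$$\int_0^\infty d(X^N)\,\mathbf 1\{d(X^N)\ge\delta\}\,dt=\delta\,\tau_\delta(X^N)+\int_\delta^{\operatorname{diam}X}\tau_\epsilon(X^N)\,d\epsilon.$$
Its expectation is bounded, by (14).

Call a state of $\chi^N$ *slow* if $0<d<1/(2N)$, and *near* if $1/(2N)\le d<\delta$. Let $\tau'$ be the total time spent in near states. Below, $e$ is the closest equilibrium. If $x-e\in H$ is small, then (N2) and responsiveness give an internal link $\ell$ with
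$$f_\ell(x)\ge c\,|x-e|. \tag{15}$$

A slow state $x$ has no agents on unused strategies, so $x-e\in H$. By (15), the process leaves $x$ within one unit of time with probability at least $cNd(x)$. Each visit to $x$ therefore contributes at most $C/N$ to the expected integral.

Jumps have length $\sqrt2/N$. So a slow state is entered only from near states, and it is left for a near state in $e+H$. In near states the jump rate is bounded. The expected number of visits to slow states is thus at most $1+C\,\mathbb E\tau'$. Slow and near states together contribute at most
$$C(1+\mathbb E\tau')/N. \tag{16}$$

To bound $\mathbb E\tau'$, start a *trial* whenever the process is in a near state and no trial is running. The trial lasts until the process has spent three further units of time outside slow states. It *succeeds* if the process is absorbed in $E$, or spends one unit of time in $\{d\ge\delta\}$. We claim that each trial succeeds with conditional probability at least $c$.

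While $d\le C/N$, all transition rates of $(\alpha,X^N)$ are bounded. Hence any prescribed sequence of boundedly many transitions, each with a rate bounded below, occurs within one unit of time with probability at least $c$.

First prescribe that the boundedly many agents on unused strategies switch to used ones, with the environment opening the required links in turn. The result is $e$, or a slow state, or a state $x\in e+H$ with $1/(2N)\le|x-e|\le C/N$. In the first case the trial has succeeded. In the second case the next jump leads to a state of the third kind.

At a state of the third kind, (15) gives an internal link with $Nf_\ell\ge c$. By ingroup neutrality, this bound persists through any bounded number of jumps along $\ell$. Prescribe that the environment goes to $\alpha^\ell$, that enough such jumps occur to reach $\{d\ge\delta\}$, and that the environment then goes to $0$. With probability at least $c$ it stays at $0$ for one unit of time. This proves the claim.

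There are at most $1+\tau_\delta(X^N)$ successes. By (14), the expected number of trials is at most $C\log N$, and so $\mathbb E\tau'\le C\log N$. Thus (16) is bounded. Finally, enlarge $K$ to cover all the requirements that $N$ be large. $\square$

*Proof of Corollary 1.* By Proposition 1, Theorem 2 applies. For each of the finitely many $N<K$, Proposition 1(ii) shows that the finite chain $(\alpha,X^N)$ can reach $A\times E$ from every state. Its expected time to do so is therefore finite. $\square$

## Appendix

**Proof of Lemma 1.** The total jump rate of $X^N$ is at most $CN\,d(X^N)$, and a jump changes $d$ by at most $\sqrt2/N$. Hence $\mathbb E\,d(X^N(t))\le e^{Ct}d(x)$. Write
$$X^N(t)=x+\int_0^t\sum_\ell\alpha_\ell f_\ell(X^N)\,b_\ell\,ds+Y(t).$$
The process $Y$ is a martingale, with
$$\mathbb E|Y(T)|^2\le\frac CN\int_0^T\mathbb E\,d(X^N(s))\,ds.$$
Grönwall's inequality gives $\sup_{t\le T}|X^N-Z|\le e^{CT}\sup_{t\le T}|Y|$. Doob's inequality completes the proof. $\square$

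**Proof of Lemma 2.** In (3), replace $[g_\ell]_+$ with $[g_\ell-\eta]_+$. For small $\eta>0$, the resulting solution $z^\eta$ from $y$ still ends in $O$. Since $\rho_\ell$ is bounded below where $g_\ell\ge\eta$, this solution satisfies
$$\dot z^\eta=\sum_\ell\kappa'_\ell(t)f_\ell(z^\eta)\,b_\ell$$
for some bounded measurable $\kappa'_\ell\ge0$.

Approximate $\kappa'$ in $L^1$ by step functions with the same bound. On a time step of length $s$, the flow of a sum of bounded Lipschitz fields differs by $O(s^2)$ from the composition of their separate flows. So some finite composition of the flows of the fields $f_\ell b_\ell$ takes $y$ into $O$. This remains true under small changes of the starting point and the durations.

The environment realizes such a composition with probability bounded below. It reaches $0$ in a very short time. It then visits the required states $\alpha^\ell$ for nearly the required durations, returning to $0$ after each visit. Finally it stays at $0$ until time $T$. $\square$

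**Proof of Lemma 3.** Fix $y\in\Sigma$, and let $D=\dim H$. Write $H^p$ for the part of $H$ that belongs to population $p$. We first build a polygonal path from $y$ with steps $s_1b_{\ell_1},\dots,s_Db_{\ell_D}$. The $s_j$ will be positive, the $b_{\ell_j}$ will form a basis of $H$, and $h_{\ell_j}$ will be positive on the $j$th closed segment.

By (N2), there is a population $p$ for which the numbers $DF^p_i(e)y$, over used strategies $i$, are not all equal. The graph that joins used strategies with different numbers is connected. Choose a spanning tree, and orient each edge $\ell$ so that $h_\ell(y)>0$. The directions of these edges form a basis of $H^p$. Take one step along each, so small that these inequalities persist.

The possible endpoints $y'$ contain an open subset of $y+H^p$. By (N3), each other mixing population has an internal link $\ell$ for which $h_\ell$ is not constant on $y+H^p$. Choose $y'$ so that none of these functionals vanishes there. Apply the tree construction at $y'$ to each of the other mixing populations, again with small steps. This gives the path.

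Choose $\delta>0$ so small that $h_{\ell_j}$ stays bounded below on the $j$th segment when the starting point and the step sizes change by at most $\delta$. Suppose that $\alpha(0)=0$ and $|V(0)/\lambda-y|<\delta$. Let the environment follow the sequence $0,\alpha^{\ell_1},0,\dots,\alpha^{\ell_D},0$. Then $W$ is constant.

By (6), during the $j$th visit $V/\lambda$ moves along $b_{\ell_j}$ at a speed between two positive constants, as long as it is on the perturbed segment. These constants do not depend on $\lambda$ or $w$. The holding time is exponential. So, conditionally on the earlier steps lying in their ranges, the $j$th step size has a density bounded below on $(s_j-\delta,s_j+\delta)$. Such steps take bounded time. We require also that each wait at $0$ lasts at most one unit of time, except the last, which lasts beyond $T$. For each sufficiently large $T$, the step sizes then have a joint density bounded below on a box.

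The endpoint is the starting point plus an invertible linear function of the step sizes. For all starting points in a small enough neighbourhood of $y$, the images of the box contain a common ball, which we may choose to avoid $0$. This proves the inequality near $y$ when $\alpha(0)=0$.

If instead $w(u)=0$, then $W$ stays at zero. With probability at least $c$, the environment reaches $0$ before $V/\lambda$ has moved by more than a prescribed small amount. So the same inequality holds on a smaller neighbourhood of $y$. Compactness of $\Sigma$ completes the proof. $\square$

**Proof of Lemma 4.** For $z\in\mathbb C$, define an operator on the continuous complex functions on $A\times\Sigma$, with the supremum norm, by
$$P_z\phi(\alpha,y)=\mathbb E_{\alpha,y}\Big[|U(T)|^z\,\phi\Big(\alpha(T),\frac{U(T)}{|U(T)|}\Big)\Big].$$
By (7), $P_z$ is bounded and depends holomorphically on $z$.

Let $c\in(0,1)$ be a constant for which Lemma 3 holds, and let $(\psi_a)$ be a continuous partition of unity subordinate to $(O_a)$. Define
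$$\Lambda_{a,z}\phi=c\int|v|^z\,\phi(0,v/|v|)\,\nu_a(dv),\qquad M_z\phi=\sum_a(\Lambda_{a,z}\phi)\,\psi_a,\qquad R_z=P_z-M_z.$$
By Lemma 3, $R_z$ is obtained from $P_z$ by keeping a nonnegative part of the transition law, of mass $1-c$. Hence $\|R_z\|\le(1-c)e^{CT|\operatorname{Re}z|}$. This is less than one in some strip $|\operatorname{Re}z|<\theta_0$.

In this strip $I-R_z$ has a holomorphic inverse. The operator $M_z$ has finite rank, so $I-P_z$ is invertible exactly when
$$\Delta(z)=\det\Big(\delta_{ab}-\Lambda_{a,z}(I-R_z)^{-1}\psi_b\Big)_{a,b}$$
is nonzero. The function $\Delta$ is holomorphic in the strip.

Now take $z=\mathrm i$, the imaginary unit. Under $\nu_a$, the conditional law of $|v|$ given $v/|v|$ has a density. The conditional expectation of $|v|^{\mathrm i}$ therefore has modulus strictly less than one. So $\|\Lambda_{a,\mathrm i}\|<c$ for each $a$. Thus $\|P_{\mathrm i}\|<1$, and $\Delta(\mathrm i)\ne0$.

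It follows that the zeros of $\Delta$ are isolated. Hence $I-P_\theta$ is invertible for all sufficiently small real $\theta>0$. The function $\phi=(P_\theta-I)^{-1}1$ is real and continuous. Put $\Psi(\alpha,v)=|v|^\theta\phi(\alpha,v/|v|)$ and $\Psi(\alpha,0)=0$. The required identity follows from the homogeneity of the local process. $\square$

**Proof of Lemma 5.** Fix a mixed equilibrium $e$, and let $D=\dim H$.

*Step 1: volume and shears.* By ingroup neutrality, $r_\ell$ and $h_\ell$ are constant in the direction $b_\ell$ for each internal link $\ell$. The other rates depend only on $w$. So, given $W(0)$ and the environment, $V$ follows a Lipschitz vector field with zero divergence. The map $V(0)\mapsto V(t)$ therefore preserves Lebesgue measure on $H$.

While the environment is at $\alpha^\ell$, with $\ell$ internal, $W$ stays at some value $w$. In time $s$ the coordinate $v$ is moved by the shear
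$$S^s_{\ell,w}(v)=v+s\,\alpha^\ell_\ell\,r_\ell(v,w)\,b_\ell.$$
These maps form a one-parameter group in $s$.

Let $n$ be the number of internal links. By (N2) there is $\kappa>0$ such that the $n$ cones
$$Y_\ell=\{v\ne0:h_\ell(v)\ge\kappa|v|\}$$
cover $H\setminus\{0\}$. For $v\in Y_\ell$, the shear preserves $h_\ell(v)$, while (6) gives $|S^s_{\ell,w}(v)|\ge(cs-1/\kappa)h_\ell(v)$. So there is $s_0>0$, independent of $w$, such that $S^s_{\ell,w}Y_\ell$ misses $Y_\ell$ for all $s\ge s_0$. Consequently
$$S^s_{\ell,w}Y_\ell\cap S^{s'}_{\ell,w}Y_\ell=\emptyset\qquad\text{if }|s-s'|\ge s_0. \tag{17}$$

*Step 2: contraction in $L^2$.* Call an excursion of the environment from $0$ *simple* if it has the form $0\to\alpha^\ell\to0$ with $\ell$ internal. Let $(\ell,s)$ be the link and the holding time at $\alpha^\ell$ of an excursion conditioned to be simple. Define $Q_w\phi=\mathbb E[\phi\circ S^s_{\ell,w}]$ on $L^2(H)$. We claim that
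$$\sup_w\|Q_w\|\le\beta\qquad\text{for some }\beta\in(0,1). \tag{18}$$

For a given internal link and $j\in\{0,\dots,8n\}$, consider the event that this link is drawn and $s\in[2js_0,(2j+1)s_0]$. Let $p_0>0$ be the least probability of these events.

Take $\|\phi\|=1$ and put $\psi=Q_w\phi$. Since the shears preserve measure,
$$\mathbb E\,\|\phi\circ S^s_{\ell,w}-\psi\|^2=1-\|\psi\|^2.$$
Suppose that this quantity is at most $p_0/(8n)$. Then $\|\psi\|^2\ge1/2$, so $\|\psi\|_{L^2(Y_\ell)}\ge(2n)^{-1/2}$ for some $\ell$. For this link and each $j$, there is a time $s(j)\in[2js_0,(2j+1)s_0]$ with $\|\phi\circ S^{s(j)}_{\ell,w}-\psi\|\le(8n)^{-1/2}$. By the triangle inequality,
$$\int_{S^{s(j)}_{\ell,w}Y_\ell}|\phi|^2\ge\big((2n)^{-1/2}-(8n)^{-1/2}\big)^2=\frac1{8n}.$$
By (17) these $8n+1$ sets are disjoint, contrary to $\|\phi\|=1$. This proves (18), with $\beta^2=1-p_0/(8n)$.

*Step 3: growth from a spread law.* Say that an initial law is *spread at scale $\lambda$* if $\alpha(0)=0$, $W(0)$ is deterministic, and $V(0)/\lambda$ has one of the laws $\nu_a$. Start from such a law, and let $t_j$ be the end of the $j$th simple excursion.

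Condition on which excursions are simple, and on the complete paths of the others. The pairs $(\ell,s)$ of the simple excursions remain independent, with the law used in Step 2. Simple excursions do not change $W$, so the value of $W$ during each of them is now fixed. The maps applied to $V$ between them are also fixed, and they preserve measure.

The conditional transition operator from $V(0)$ to $V(t_j)$ is thus a product of isometries of $L^2(H)$ and $j$ operators of the form $Q_w$. Its norm is at most $\beta^j$. Apply it to the indicator of the ball of radius $R\lambda$, and integrate against the initial density. The Cauchy–Schwarz inequality gives
$$\mathbb P(|V(t_j)|\le R\lambda)\le C\beta^jR^{D/2}.$$
With $R=\beta^{-j/D}$ the bound is $C\beta^{j/2}$, which is summable.

By the law of large numbers, $t_j/j$ converges almost surely to a constant $\bar t\in(0,\infty)$. In particular $t_{j+1}-t_j=o(j)$. By (7), $|U(t)|\ge c|V(t_j)|e^{-C(t_{j+1}-t_j)}$ for $t\in[t_j,t_{j+1}]$. Fix $\gamma$ with $0<\gamma<\log(1/\beta)/(D\bar t)$. Then, for every $M>0$,
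$$\mathbb P\big(|U(t)|\le M\lambda e^{\gamma t}\big)\to0\qquad(t\to\infty), \tag{19}$$
uniformly over $\lambda$ and over all laws spread at scale $\lambda$.

*Step 4: growth from any point.* Start from any $\alpha$ and any $u\ne0$. We first show that, with probability at least $c$, we have $\alpha(3)=0$ and $|V(3)|\ge c|u|$.

With probability at least $c$ we have $\alpha(1)=0$, and by (7) we always have $|U(1)|\ge c|u|$. Let $\eta>0$ be a small constant. If $|V(1)|\ge\eta|W(1)|_1$, let the environment stay at $0$. Otherwise, let it make one visit to $\alpha^k$, of duration between $1/2$ and $1$, where $k$ leads from the heaviest unused strategy to a used one. This adds $sb_k$ to $U$, with $s\ge c|W(1)|_1$. A population other than that of $k$ mixes at $e$, so $v(b_k)\ne0$ by (N3). For small $\eta$ we obtain $|V(3)|\ge c|u|$ in both cases.

Now apply Lemma 3, and put $T_1=3+T_0$. The law at time $T_1$ has a part of fixed mass $c'>0$ that is a mixture of laws spread at scales $\lambda\ge c|u|$. Under the remaining part, $|U(T_1)|\ge e^{-CT_1}|u|$. Define
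$$q(M,t)=\sup_{\alpha,\,u\ne0}\mathbb P\big(|U(t)|\le M|u|e^{\gamma t}\big),\qquad q^*=\sup_M\ \limsup_{t\to\infty}\ q(M,t).$$
The Markov property and (19) give $q(M,t+T_1)\le o(1)+(1-c')\,q(CM,t)$. Hence $q^*\le(1-c')q^*$, and so $q^*=0$.

*Step 5: negative moments.* Let $\xi=\log(|U(T)|/|u|)$. We have $|\xi|\le CT$, and $\xi>\gamma T$ with probability at least $1-q(1,T)$. So for every sufficiently large $T$, $\mathbb E\xi\ge1$ from all initial conditions. Fix one such $T$ that works for all mixed equilibria. For small $\theta\in(0,1)$,
$$\mathbb E\,e^{-\theta\xi}\le1-\theta+C\theta^2\le1-\theta/2.$$
By (7), $|Z(T)-e|/|U(T)|\to1$ uniformly as $u\to0$. For small $u$, the equilibrium $e$ is the nearest mixed equilibrium to both $e+u$ and $Z(T)$. The lemma follows, with $c=\theta/4$ and $r_0$ small. $\square$

## References

[1] Arieli, Itai, and H. Peyton Young, 2011, "Fast convergence in population games," working paper.

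[2] Arieli, Itai, and H. Peyton Young, 2016, "Stochastic learning dynamics and speed of convergence in population games," *Econometrica, 84, 627-676.*

[3] Bakhtin, Yuri, and Tobias Hurth, 2012, "Invariant densities for dynamical systems with random switching," *Nonlinearity, 25, 2937-2952.*

[4] Benaïm, Michel, Stéphane Le Borgne, Florent Malrieu, and Pierre-André Zitt, 2015, "Qualitative properties of certain piecewise deterministic Markov processes," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques, 51, 1040-1075.*

[5] Benaïm, Michel, and Edouard Strickler, 2019, "Random switching between vector fields having a common zero," *Annals of Applied Probability, 29, 326-375.*

[6] Benaïm, Michel, and Jörgen Weibull, 2003, "Deterministic approximation of stochastic evolution in games," *Econometrica, 71, 873-903.*

[7] Ellison, Glenn, Drew Fudenberg, and Lorens A. Imhof, 2016, "Fast convergence in evolutionary models: a Lyapunov approach," *Journal of Economic Theory, 161, 1-36.*

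[8] Eshel, Ilan, and Ethan Akin, 1983, "Coevolutionary instability of mixed Nash solutions," *Journal of Mathematical Biology, 18, 123-133.*

[9] Furstenberg, Harry, 1963, "Noncommuting random products," *Transactions of the American Mathematical Society, 108, 377-428.*

[10] Harsanyi, John C., 1973, "Oddness of the number of equilibrium points: a new proof," *International Journal of Game Theory, 2, 235-250.*

[11] Hart, Sergiu, and Yishay Mansour, 2010, "How long to equilibrium? The communication complexity of uncoupled equilibrium procedures," *Games and Economic Behavior, 69, 107-126.*

[12] Hofbauer, Josef, and William H. Sandholm, 2009, "Stable games and their dynamics," *Journal of Economic Theory, 144, 1665-1693.*

[13] Kreindler, Gabriel E., and H. Peyton Young, 2013, "Fast convergence in evolutionary equilibrium selection," *Games and Economic Behavior, 80, 39-67.*

[14] Kurtz, Thomas G., 1970, "Solutions of ordinary differential equations as limits of pure jump Markov processes," *Journal of Applied Probability, 7, 49-58.*

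[15] Le Page, Émile, 1982, "Théorèmes limites pour les produits de matrices aléatoires," in *Probability Measures on Groups, Lecture Notes in Mathematics 928, 258-303,* Berlin: Springer.
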